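# Counting the Stones: Tight Depth Bounds for Bilevel Positional Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilevel Positional Encoding (BiPE) gives each token an absolute position inside its segment and lets attention depend on the distance between segments. He et al. (2024) showed that it represents bilevel automata with logarithmically many layers. We determine how far this depth can be reduced when the inter-segment encoding is a bias $-r\delta^\alpha$ on the segment distance $\delta$. The case $\alpha=1$ is BiPE-ALiBi. We study causal log-precision Transformers with arbitrary position-wise maps, a constant number $H$ of heads, fixed positive slopes, and underflow of negligible attention weights.

For the two-state automaton that checks whether a text of at most $n$ segments has an even number of them, the optimal depth is $O(1)$ for $\alpha\in(0,2)\setminus\{1\}$, is $\log_{H+1}(n/\log n)\pm O(1)$ for $\alpha=1$, and is $\log_2(\log n/\log\log n)\pm O(1)$ for $\alpha\ge2$. Thus ALiBi is the single worst exponent. The lower bounds are unconditional and hold at every width.

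If some slope is at least 1, we obtain two further results. On segments of bounded length, every bilevel automaton needs either $O(1)$ or $\Theta(\log n)$ layers of BiPE-ALiBi, and we identify which. On segments of a common length $n^{\varepsilon}$, with fixed $0<\varepsilon\le 1$, the two-state automaton needs $O(1)$ layers of BiPE-ALiBi but $\Theta(\sqrt{\log n})$ layers of ordinary ALiBi.

## 1 Introduction

A long document usually consists of many sentences of ordinary length. He et al. (2024) built BiPE on this observation, combining an absolute encoding within segments with a relative encoding across them. They modeled segmented text by bilevel automata (Bi-NFAs). Their Theorem 3.2 represents a Bi-NFA with state blocks $Q_1,\dots,Q_k$ using embedding size $O(k^2+\sum_i|Q_i|^2)$, and its proof uses logarithmic depth.

That proof takes the T5 bias as the inter-segment encoding and treats other choices as interchangeable. The evidence cited for the necessity of growing depth (Liu et al., 2022) assumes $\mathsf{TC}^0\ne\mathsf{NC}^1$ and concerns only non-solvable automata. This leaves open how many layers BiPE-ALiBi, one of the two variants actually trained, needs as the number of segments grows.

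One might expect a simple locality argument, since ALiBi suppresses distant keys. At logarithmic precision that argument fails: a polynomially large content score overcomes the bias, and one head can read a token at any distance. The real obstruction is that a head has difficulty *measuring* distance. On repetitive text, an ALiBi head essentially compares the distance with one threshold. A curved bias lets a head use many keys as the marks of a ruler.

In this paper we turn this distinction into matching bounds. Let EVEN be the two-state Bi-NFA accepting texts with an even number of segments. In the log-precision model of Section 3.2, with $H$ and the slopes fixed, its optimal depth on texts of at most $n$ segments is as follows.

| Inter-segment bias $-r\delta^\alpha$ | Optimal depth |
|---|---|
| $0<\alpha<1$ | $O(1)$ |
| $\alpha=1$ (BiPE-ALiBi) | $\log_{H+1}(n/\log n)\pm O(1)$ |
| $1<\alpha<2$ | $O(1)$ |
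| $\alpha\ge2$ | $\log_2(\log n/\log\log n)\pm O(1)$ |

For BiPE-ALiBi we also classify all Bi-NFAs on bounded segments, and we prove an unbounded depth advantage over ordinary ALiBi on long segments of equal length. The classification assumes that some slope is at least 1.

## 2 Related Work

### 2.1 Expressiveness of Distance Biases

ALiBi is due to Press et al. (2022). Power biases with $0<\alpha\le2$ appear in KERPLE (Chi et al., 2022).

The closest results concern fixed precision. Yang et al. (2025) simulate fixed-precision ALiBi Transformers in a counting logic with bounded look-back. A recent preprint (arXiv:2612.47198, Proposition 6.10) shows that fixed-precision Transformers with linear biases and sequentially rounded sums recognize only star-free languages. Guo et al. (2026) prove lower bounds for copying when the bias eventually becomes constant. These arguments use a finite window or a saturating bias. Our lower bounds allow unbounded scores and a bias that never saturates, and our constructions match them.

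### 2.2 Depth Bounds for Transformers

Logarithmic-depth simulations of automata appear in Liu et al. (2022) and Merrill and Sabharwal (2025). The logarithmic lower bounds of Sanford et al. (2024) are conditional. Chen et al. (2024) prove unconditional bounds for narrow decoders up to depth about $\log\log n$. Their bounds allow arbitrary absolute encodings, whereas ours concern particular encodings and allow arbitrary width.

Three of our ingredients have precedents. Counting the pieces that each layer can create follows Telgarsky (2016). Locating a token through its attention to the start symbol follows Kazemnejad et al. (2023). Evaluating temporal logic by attending to the latest marked token follows Yang et al. (2024).

## 3 Method

### 3.1 Modular Segments and Automata

The alphabet contains a separator $\#$ and at least one other letter. A *segment* is a string whose only separator is its last token. A *text* is a nonempty concatenation of segments, numbered from 1. We prepend a token SOS, which forms segment 0. Token $t$ has segment index $g(t)$ and position $\iota(t)\ge1$ within its segment. Logarithms are to base 2.

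**Bi-NFA.** Following He et al. (2024), a Bi-NFA is a nondeterministic automaton whose states are partitioned into blocks $Q_1,\dots,Q_k$, each with a start state. Ordinary letters keep the automaton in its block, and the separator leads only to start states. The initial state is a start state. EVEN has two singleton blocks, which the separator swaps.

### 3.2 Bilevel Transformers with Power Biases

**Architecture.** The initial state $x_t$ is a function of the symbol at $t$ and of $\iota(t)$. Each of the $L$ layers has $H$ heads. A head with slope $r>0$ gives key $t'\le t$ the logit

$$z_{tt'}=\langle W_Q(x_t),W_K(x_{t'})\rangle-\phi\big(g(t)-g(t')\big),\qquad \phi(\delta)=r\delta^\alpha .$$

The inner product is the *score*. A key is *active* if its logit is at least $\max_{t''\le t}z_{tt''}-\tau$, where $\tau\geq 0$ is the underflow threshold. The head returns the softmax average of $W_V(x_{t'})$ over the active keys. An MLP maps $x_t$ and the head outputs to the next state, and the answer is a function of the last token's final state.

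The maps $W_Q,W_K,W_V$ and the MLPs are arbitrary functions. Logits are exact. *Flat ALiBi* is the case $\alpha=1$ with $g(t)=t$ and $\iota(t)=1$.

**Log precision.** For texts of at most $n$ segments, each of at most $n$ tokens, put $p=\lceil C\log n\rceil$, where $C$ is any sufficiently large constant. The log-precision model has $\tau=p$. Its states, queries, keys, values and rounded head outputs have coordinates in $2^{-p}\mathbb Z\cap[-2^p,2^p]$.

In this model $\alpha$, $H$ and the slopes are prescribed constants, and $n$ is large. The Transformer may depend on $n$, but it must handle every number of segments up to $n$. *Optimal depth* means the least possible depth, with no restriction on the embedding size.

### 3.3 Theoretical Analysis of BiPE

The first theorem does not restrict precision, width or weights. If all slopes are at least $r_0>0$, write

$$D=1+\lfloor \tau/r_0\rfloor .$$

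In the log-precision model, $D=O(\log n)$.

**Theorem 3.1 (Lower bound for BiPE to represent EVEN).** *Suppose an $L$-layer Transformer with $H$ heads, threshold $\tau$ and slopes at least $r_0$ decides EVEN on $\#^m$ for all $1\le m\le n$.*

1. *If $\alpha=1$, then $n\le4D(H+1)^L$.*
2. *If $\alpha\ge2$, then $n\le(10HD^2)^{2^L}$.*

**Theorem 3.2 (Upper bound for BiPE to recover the segment index).** *In the log-precision model with embedding size $O(\log n)$, every token $t$ can compute $g(t)$ within*

1. *$O(1)$ layers if $\alpha\in(0,2)\setminus\{1\}$;*
2. *$\lceil\log_{H+1}(n/\log n)\rceil+1$ layers if $\alpha=1$;*
3. *$\log(\log n/\log\log n)+O(1)$ layers if $\alpha\ge2$.*

These two theorems give the table in Section 1.

Now fix a bound $B$ on the segment length. A Bi-NFA *counts segments* if there are concatenations $u,v,w$ of segments of at most $B$ tokens such that acceptance of $uv^mw$ is not eventually constant in $m$. Here $u$ and $w$ may be empty.

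**Theorem 3.3 (Depth dichotomy for BiPE-ALiBi to represent Bi-NFA).** *Fix a Bi-NFA and $B$. Consider log-precision BiPE-ALiBi, with some slope at least 1, on texts of at most $n$ segments of at most $B$ tokens. The optimal depth is $\Theta(\log n)$ if the automaton counts segments, and $O(1)$ otherwise. Depth $O(\log n)$ is attainable with embedding size $O(k^2+\sum_i|Q_i|^2)$.*

**Theorem 3.4 (Separation of BiPE-ALiBi from flat ALiBi).** *Let $2\le B\le n$. Consider EVEN in the log-precision model on texts of at most $n$ segments of exactly $B$ tokens.*

1. *The optimal depth of BiPE-ALiBi is $\Theta(\log n/\log B)$.*
2. *Flat ALiBi needs depth $\Omega(\sqrt{\log n})$. This is tight if $B\ge2^{\sqrt{\log n}}$ and some slope is at least 1.*

Underflow can be replaced by a Lipschitz and margin assumption.

**Proposition 3.5 (Exact softmax).** *Consider an $L$-layer Transformer with exact arithmetic and no underflow, and let $\Lambda\geq 2$. Suppose that:*

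- *the dimensions and the number of tokens are at most $\Lambda$;*
- *$W_Q,W_K,W_V$ are bounded by $\Lambda$ in the sup norm;*
- *these maps, the MLPs and a real-valued readout are $\Lambda$-Lipschitz in that norm;*
- *on the inputs considered, the readout has the correct sign and magnitude at least $1/\Lambda$.*

*Then introducing underflow at a suitable $\tau=O(L\log\Lambda)$ changes no answer on these inputs.*

For $\Lambda=n^{O(1)}$ and $L\le\log n$, this gives $D=O(\log^2n)$. All our lower bounds then keep their order of growth. The proofs are in Appendix A.

## 4 Implications for BiPE

**Q1: Can the logarithmic depth of He et al. be improved?** For BiPE-ALiBi, it can be improved only by a constant factor on any automaton that counts segments. Extra width does not help. For every other automaton, on bounded segments and with a slope at least 1, it drops to a constant. The slopes used by He et al. meet this condition.

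**Q2: Does the inter-segment encoding matter?** It does. With RoPE or the T5 bias, a head can attend uniformly to all tokens. The ratio of the weight on separators to the weight on SOS is the number of segments, so EVEN takes one layer. ALiBi needs logarithmically many layers, yet any sufficiently small fixed change of its exponent restores constant depth.

**Q3: Is the bilevel design provably useful?** He et al. compare a lower bound for NFAs with an upper bound for Bi-NFAs, so the two bounds concern different automata. Theorem 3.4 separates the two encodings on the same automaton and the same inputs. The intra-segment encoding lets the tokens of a segment test different thresholds in parallel, whereas flat ALiBi must first tell those tokens apart.

## 5 Conclusion and Future Directions

We found the depth that BiPE needs to count segments modulo two for every power bias, up to an additive constant.

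The results are asymptotic and concern the worst case. The hard texts are periodic, and the bounds do not constrain a model with twelve layers and twelve heads at practical lengths. The lower bounds require all slopes to be positive, and the upper bounds use unrestricted MLPs. It remains open to classify all Bi-NFAs for $\alpha\ne1$, and to determine the depth when the segments are random.

## A Proofs

### A.1 Technical Lemmas

We first prove the lemma behind the lower bounds. Let $u,v,w$ be concatenations of segments, with $v$ nonempty. Let $c$ be the number of segments in $v$, and let $\kappa$ be the number in $\mathrm{SOS}\,uv$.

Put $A=|v|+|w|$, and call the last $A$ tokens of $uv^mw$ its *slots*. For $m\ge1$, let $Z_\ell(m)$ be the tuple of their states after layer $\ell$. By causality, the states in the $j$-th copy of $v$ are those recorded in $Z_\ell(j)$, for every $m\ge j$. A *run* is a maximal interval on which $Z_\ell$ is constant, and $R_\ell$ is the number of runs. Note that $R_0=1$.

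**Lemma A.1 (Few runs).** *If $\alpha=1$, then $R_L\le4D(AH+1)^L$. If $\alpha\ge2$, then $R_L\le(5\kappa AHD^2)^{2^L}$. The first bound also holds for flat ALiBi, with each token regarded as a segment.*

*Proof.* The *view* of a head at a query is the multiset of pairs (state, logit minus maximum logit) over the active keys. It determines the head's output.

Since $\phi(\delta+1)-\phi(\delta)\ge r_0$ and $r_0D>\tau$, we have:

$(*)$ If two visible keys have the same state and are at least $D$ segments apart, the earlier one is inactive.

Fix an interval $I$, with left endpoint $a$, on which $Z_\ell$ is constant. Fix a slot and a head of layer $\ell+1$. The query state is the same for all $m\in I$. Call the keys in $\mathrm{SOS}\,uv^{a-1}$ *old* and the other visible keys *new*. The old keys and their states do not depend on $m\in I$.

Set aside the first $D$ elements of $I$. For the remaining $m$, a new key in a copy numbered at most $m-1-D$ has a twin in copy $m-1$, so it is inactive by $(*)$. Discard these keys. The other new keys lie in copies $m-D,\dots,m$ or in $w$. Indexed relative to $m$, their states and logits do not depend on $m$. Let $\nu$ be their maximum logit.

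**Linear bias.** Increasing $m$ by one lowers every old logit by $rc$. Let $\mu(m)$ be the maximum old logit.

- While $\mu(m)>\nu+\tau$, only old keys are active, and the view is constant.
- Once $\mu(m)<\nu-\tau$, only new keys are active, and the view is again constant.
- Between these ranges lies a window of at most $\lfloor2\tau/r_0\rfloor+1\le2D$ integers.

Set aside these windows for all $AH$ pairs of a slot and a head, and write $G=AH+1\ge2$. We have set aside at most $D+2D(G-1)\le3D(G-1)$ points of $I$. The rest of $I$ splits into at most $G$ intervals on which $Z_{\ell+1}$ is constant.

Apply this argument recursively to the surviving intervals, starting from $\{1,2,\dots\}$. After $L$ layers there are at most $G^L$ intervals, and at most

$$\sum_{\ell<L}3D(G-1)G^\ell\le 3DG^L$$

points have been set aside. Hence $R_L\le4DG^L$. The argument uses only that the copies of $v$ have identical initial states and that each advances $g$ by $c\ge1$. It therefore covers flat ALiBi.

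**Exponent at least two.** Take $I$ to be a run. By $(*)$, an active old key lies in $\mathrm{SOS}\,u$ or in the last $D$ copies of an earlier run. These places contain $P\le\kappa DR_\ell$ segments.

Group their keys by segment, in order, and append the retained new keys as one last group. Within a group, differences of logits do not depend on $m$. Let $f_j(m)$ be the maximum logit in group $j$.

For $j<j'$, the difference $f_{j'}(m)-f_j(m)$ grows by at least $r_0$ when $m$ increases by one. If $j'$ is the last group, this follows from $\phi(\delta+1)-\phi(\delta)\ge r_0$. Otherwise it follows from

$$\phi(\delta+2)-2\phi(\delta+1)+\phi(\delta)\ge r(2^\alpha-2)\ge r_0\qquad(\delta\ge0).$$

Call a group active if it contains an active key. If $j$ is the earliest of two or more active groups, then

$$\Big|\max_{j'>j}f_{j'}(m)-f_j(m)\Big|\le\tau .$$

The expression inside the absolute value grows by at least $r_0$ per step, so this happens for at most $2D$ values of $m$.

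Group $j$ is the only active group exactly when $f_j-f_{j'}>\tau$ for all $j'\ne j$. By monotonicity, these $m$ form an interval, and the view is constant on it.

Thus $I$ splits into at most $D+2DP+P+1\le5\kappa D^2R_\ell$ intervals of constant view. Refine over all slots and heads, and sum over the runs. This gives $R_{\ell+1}\le\Gamma R_\ell^2$ with $\Gamma=5\kappa AHD^2$. Hence $\Gamma R_L\le\Gamma^{2^L}$. ∎

**Conventions for the constructions.** We analyze each head with exact scores and exact softmax. Scores and values will have magnitude $n^{O(1)}$. For a given query state, outputs that lead to different answers will differ by at least $n^{-O(1)}$. These exponents do not depend on $C$. For large $C$, rounding and underflow are therefore smaller than the gaps. The MLP recovers each discrete answer exactly, so errors do not accumulate.

A head *masks* keys by subtracting a large polynomial in $n$ times a key flag, or times the squared difference of integer query and key features. Both penalties are inner products of constant dimension, and they make the masked keys inactive. Similarly, a head *fetches the maximum* of an integer feature by using a large multiple of it as the score and the feature itself as the value. The MLP discards outputs it does not need.

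Unless stated otherwise, heads mask all keys except the *leaders*, the tokens with $\iota=1$. A token in segment $i$ sees exactly one leader from each of the segments $0,\dots,i$. All tokens of a segment can then perform the same computation, so we refer to them together as *position $i$*. Position 0 is recognized by its symbol.

**Lemma A.2 (Probe).** *Let $\alpha>0$. Suppose position $i\ge1$ holds integers $a\ge1$ and $m\ge0$ with $a+m=O(n)$ and $\phi(a+m)-\phi(a)=O(\log n)$. One head determines which of the following holds:*

$$i\le a,\quad i=a+1,\quad\dots,\quad i=a+m,\quad i>a+m .$$

*In particular, with $m=0$, it compares $i$ with $a$.*

*Proof.* Give position 0 the score $\phi(a)$ and the other leaders the score 0. Let the value be the indicator of position 0. The odds of attending to position 0 are

$$\omega(i)=\frac{e^{\phi(a)-\phi(i)}}{\sum_{\delta=0}^{i-1}e^{-\phi(\delta)}} .$$

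They decrease in $i$. For $a\le i\le a+m$, we have $n^{-O(1)}\le\omega(i)\le1$ and

$$\omega(i+1)/\omega(i)\le e^{\phi(i)-\phi(i+1)}\le1-n^{-O(1)}.$$

So the output $\omega/(1+\omega)$ drops by at least $n^{-O(1)}$ at each required boundary. ∎

**Lemma A.3 (Ruler).** *Let $\alpha>1$ and $m\ge1$. Suppose positions $j_0<\dots<j_m$ are marked and know their ranks. Suppose position $i\ge j_m$ holds real thresholds $j_m\le\theta_1<\dots<\theta_m\le2n$. Mask the unmarked keys, and give $j_l$ the value $l$ and the score $\sigma_l$, where*

$$\sigma_0=0,\qquad\sigma_l-\sigma_{l-1}=\phi(\theta_l-j_l)-\phi(\theta_l-j_{l-1}).$$

*Then the output determines $|\{l:\theta_l<i\}|$.*

*Proof.* For real $x\in[j_m,2n]$, put

$$f_l(x)=\sigma_l-\phi(x-j_l),\qquad\psi_l(x)=\phi(x-j_{l-1})-\phi(x-j_l).$$

Then $f_l(x)-f_{l-1}(x)=\psi_l(x)-\psi_l(\theta_l)$. Since $\alpha>1$, we have $\psi_l'(x)\ge\gamma$ for some $\gamma=\Omega(1/n)$, which we may take to be at most 1.

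Let $X$ be the rank drawn from the softmax of $(f_l(x))_l$. For $1\le l\le m$,

$$\frac{d}{dx}\ln\frac{\Pr[X\ge l]}{\Pr[X<l]}=\mathbb E[f_X'\mid X\ge l]-\mathbb E[f_X'\mid X<l]\ge\gamma .$$

So every term of the output $\mathbb E X=\sum_{l=1}^m\Pr[X\ge l]$ increases with $x$.

At $x=\theta_l$, ranks $l-1$ and $l$ both have the maximum logit. The displayed odds then lie in $[1/m,m]$. Suppose integers satisfy $i\le\theta_l<i'$. One of $[i,\theta_l]$ and $[\theta_l,i']$ has length at least $1/2$, and across it $\Pr[X\ge l]$ grows by $\Omega(\gamma/m)$. Thus the outputs at $i$ and $i'$ differ by at least $n^{-O(1)}$. ∎

If $m=O(\log n)$, these scores are inner products of dimension $O(\log n)$: use one-hot keys. The next lemma handles larger $m$. Say that position $i$ has *accuracy $\eta$* if it holds an integer $a$ with $a\le i\le a(1+\eta)$.

**Lemma A.4 (Refinement).** *Let $\alpha>1$, $\eta>0$, $m\ge1$ and $m\eta\le1$. Suppose $m+1$ consecutive positions, all at most $\rho$, are marked and know their indices. Suppose these keys and the query know the marked range, $\eta$ and $\rho$. If the query has accuracy $m\eta$ with $a\ge2\rho$, then one head of dimension $O(\log n)$ gives it accuracy $\eta$.*

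*Proof.* Put $\theta_l=a(1+l\eta)$ for $0\le l\le m$. Lemma A.3 finds $l$ with $\theta_l\le i\le\theta_{l+1}$. Then $a'=\lceil\theta_l\rceil$ satisfies $a'\le i\le a'+a\eta\le a'(1+\eta)$.

It remains to realize the scores. For $0\le j\le\rho$, the binomial series gives

$$\phi(\theta_l-j)=\sum_{q\ge0}\Big[a^\alpha(\rho/a)^q\Big]\Big[r\binom{\alpha}{q}(1+l\eta)^{\alpha-q}(-j/\rho)^q\Big].$$

The first bracket depends only on the query and is at most $n^\alpha2^{-q}$. The second is independent of $a$ and is $O(1)$. Summing the increments that define $\sigma_l$, each key combines the second brackets into one coefficient of size $O(m)$ for each $q$. Keeping $O(\log n)$ terms makes the error smaller than any prescribed inverse polynomial. ∎

### A.2 Proofs of Main Theorems

#### A.2.1 Proof of Theorem 3.1

Apply Lemma A.1 with $v=\#$ and with $u,w$ empty. Then $A=1$ and $\kappa=2$. The correct answer alternates with $m$, so $R_L\ge n$. ∎

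#### A.2.2 Proof of Theorem 3.2

**Case $\alpha=1$.** Each position maintains an interval containing its index, initially $[1,n]$. With $H$ probes, one layer reduces an interval of $\Delta$ integers to one of at most $\lceil\Delta/(H+1)\rceil$ integers. After $\lceil\log_{H+1}(n/\log n)\rceil$ layers, at most $\lceil\log n\rceil$ candidates remain. One more probe, from the left endpoint and with $m=\lceil\log n\rceil$, determines the index.

**Case $0<\alpha<1$.** The first layer marks position 1 by a probe. The second attends only to positions 0 and 1, with equal scores. Their logits differ by $\phi(i)-\phi(i-1)\in(0,r]$. For $i<n$, this quantity drops by at least $r\alpha(1-\alpha)n^{\alpha-2}$ from $i$ to $i+1$. So the attention weight determines $i$.

For $\alpha>1$ we use Module I, followed by Module II or Module III.

**Module I: a coarse estimate.** Let $M_0$ be the least power of two that is at least $2\log n$. We obtain accuracy $1/M_0$ and the *scale* $s=\lfloor\log i\rfloor$ in $O(1)$ layers.

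Probe with $a=1$ and $m=\lceil(\log n)^{1/\alpha}\rceil$. Positions up to $m+1$ learn their indices, and the others learn that $i>m+1$.

Cut each dyadic interval $[2^s,2^{s+1})$ into $M_0$ equal intervals, or into singletons if $2^s<M_0$. This produces $O(\log^2n)$ cells. Lemma A.3, with one-hot keys at $0,\dots,m$, lets the remaining positions run an $(m+1)$-ary search over these cells. Unused thresholds are placed in $(n,2n]$. The search takes at most $\lceil2\alpha\rceil+1$ layers. The cell determines the scale, and its left endpoint gives accuracy $1/M_0$.

**Module II: squaring the accuracy when $\alpha\ge2$.** Suppose every position has accuracy $1/M$, where $M$ is a power of two and $4\le M\le n$.

A position holding $a<M$ knows that $i=a$, because $i\le a+a/M<a+1$. Every position $i<M$ holds such an $a$. In particular, positions $0,\dots,M/2$ know their indices.

Positions holding $a\ge M$ apply Lemma A.4 with these keys, $m=\rho=M/2$ and $\eta=2/M^2$. Thus one layer replaces $M$ by $M^2/2$, which squares $M/2$. Since $M_0/2\ge\log n$, we have $M>n$ after at most $\lceil\log(\log n/\log\log n)\rceil$ layers. All indices are then known.

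**Module III: long rulers when $1<\alpha<2$.** Put $\beta=2-\alpha$ and $m_s=\lfloor2^{\beta s}\rfloor$. For $s\ge1$, let

$$J_s=\{2^s,\dots,2^s+m_s\}\subseteq[2^s,2^{s+1}).$$

One layer identifies the members of every $J_s$, as follows. Write $\psi(x)=\phi(x)-\phi(x-1)$. A position of scale $s$ attends only to positions 0 and 1, with scores $0$ and $-\psi(2^s)$. The logit difference is $\psi(i)-\psi(2^s)$.

For $x\ge2^s$, we have

$$\psi'(x)\le r\alpha(\alpha-1)2^{-\beta(s-1)}.$$

So the logit difference lies in $[0,O(1)]$ throughout $J_s$. It also increases by $\Omega(1/n)$ at every step. The output therefore determines $\min(i-2^s,m_s+1)$. Members of $J_s$ learn their indices, and the other positions learn that they are not members.

Choose a constant $s_0\ge3$ such that $\log m_{s-2}\ge\beta(s+1)/2$ for all $s\ge s_0$. For large $n$, positions of smaller scale already know their indices from Module I.

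A position of scale $s\ge s_0$ starts from $a=2^s$, which has accuracy 1. In round $j$ it applies Lemma A.4 with the keys $J_{s-2}$ and

$$\rho=2^{s-1},\qquad m=m_{s-2},\qquad\eta=m^{-j}.$$

One head serves all scales. Each key computes its features for the scale two above its own, and keys of the wrong scale are masked. After $\lceil2/\beta\rceil$ rounds, the accuracy is at most $2^{-(s+1)}$. Since $a<2^{s+1}$, this forces $i=a$. ∎

#### A.2.3 Proof of Theorem 3.3

Regard each segment of at most $B$ tokens as one letter of a finite alphabet. The accepted texts form a regular language over this alphabet.

**Lower bound.** Suppose the automaton counts segments, with witnesses $u,v,w$. Acceptance of $uv^mw$ is eventually periodic and not eventually constant. It therefore changes $\Omega(n)$ times among the texts with at most $n$ segments. Lemma A.1 gives $4D(AH+1)^L=\Omega(n)$. Since $A$ and $H$ are constants, $L=\Omega(\log n)$.

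**Logarithmic upper bound.** First recover the segment indices by Theorem 3.2. For $\alpha=1$ this uses $O(1)$ coordinates. Masking now lets a head fetch an earlier token by its address $(g,\iota)$, or an earlier separator by its segment index. This suffices for the doubling construction of He et al. (2024), which we recall.

Each ordinary letter is represented by its $k$ Boolean transition matrices, one per block. Doubling computes their prefix products within each segment. Each separator reads the product for its segment and forms the $k\times k$ matrix of transitions between start states. Doubling across the separators multiplies these matrices, and the final product determines acceptance. This takes $O(\log B+\log n)$ layers and $O(k^2+\sum_i|Q_i|^2)$ coordinates.

**Constant upper bound.** We use the following classical theorem (Schützenberger, 1965; McNaughton and Papert, 1971; Kamp, 1968; Gabbay et al., 1980).

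> Let a regular language of nonempty words be such that membership of $uv^mw$ is eventually constant in $m$ for all $u,v,w$. Then it is defined by a formula built from letter tests, Boolean connectives, *previous* and *since*, evaluated at the last position.

Use a head with $r\ge1$, and put $\lambda=e^{-r}\le1/e$. Suppose it gives equal scores to a set containing at most one key per segment, and masks the other keys. The latest key then has weight at least $1-\lambda>1/2$, so bits can be copied from it exactly.

For each $j\le B$, a separator with $\iota\ge j$ copies the symbol of the latest token with $\iota=j$. That token lies in its own segment. After $B$ layers, every separator knows its segment and can evaluate the letter tests.

We evaluate the remaining subformulas at the separators, giving SOS the bit 0.

- *Boolean connectives* are computed by the MLP.
- For "$\chi_1$ *since* $\chi_2$", copy the bit $\chi_2$ from the latest separator satisfying $\chi_2\vee\neg\chi_1$, or from SOS if there is none.
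- For "*previous* $\chi$", average the bit $\chi$ over all visible separators and SOS, with equal scores. If the preceding bit differs from the current one, the output differs from the current bit by at least $\lambda(1-\lambda)$. Otherwise it differs by at most $\lambda^2$. Since $\lambda<1/2$, the two cases are separated by a constant.

The number of layers depends only on the automaton and $B$. ∎

#### A.2.4 Proof of Theorem 3.4

Let $b$ be an ordinary letter, and put $v=b^{B-1}\#$.

**Lower bound for BiPE-ALiBi.** Lemma A.1, applied to $v^m$, gives $n\le4D(BH+1)^L$. Hence $L=\Omega(\log n/\log B)$.

**Upper bound for BiPE-ALiBi.** We maintain the invariant that the separator of segment $i$ holds an integer $a$ with $a\le i<a+\Delta$. SOS holds 0. Initially every separator holds 1, and $\Delta=n$. Three layers replace $\Delta$ by $\Delta'=\lceil\Delta/B\rceil$.

1. Each ordinary token fetches the largest number held by SOS or by a visible separator, and adds one. The result $a^*$ is the same for all ordinary tokens of segment $i$. By the invariant, $a^*\le i<a^*+\Delta$.
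2. The token at position $\iota\in\{1,\dots,B-1\}$ probes whether $i\ge a^*+\iota\Delta'$. It records $a^*+\iota\Delta'$ if so, and $a^*$ otherwise.
3. The separator fetches the largest number recorded by a visible ordinary token.

Every visible record is at most $i$. Since $i-a^*<B\Delta'$, some record in segment $i$ exceeds $i-\Delta'$. So the invariant is restored. After $\lceil\log n/\log B\rceil$ rounds, $\Delta=1$.

**Lower bound for flat ALiBi.** Within a fixed copy of $v$, the first $B-1$ tokens repeat the letter $b$ after a fixed prefix. Lemma A.1 with $A=1$ shows that they take at most $4D(H+1)^\ell$ distinct states after layer $\ell$. The whole copy therefore has at most

$$S_\ell=5D(H+1)^\ell$$

distinct states.

Now consider the texts $v^m$, and a run $I$ of $Z_\ell$ with left endpoint $a$. Define old and new keys as in Lemma A.1, and again set aside the first $D$ elements of $I$. We show that slots with the same state can share one window.

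Fix a head and a query state $x$. Define the *height* of key $t'$ to be

$$\langle W_Q(x),W_K(x_{t'})\rangle+rt'.$$

It differs from the logit by a term common to all keys of the query. The maximum old height is a constant $\mu$. The maximum height in a complete copy $j\in I$ is $\nu+rBj$, for a constant $\nu$.

For any query with state $x$ in copy $m\ge a+1$, the maximum new height thus lies between $\nu+rB(m-1)$ and $\nu+rBm$.

- If $\nu+rBm<\mu-\tau$, only old keys are active.
- If $\nu+rB(m-1)>\mu+\tau$, only new keys are active.

On each of these ranges, the view at every slot with state $x$ is constant, as in Lemma A.1. Between them lie at most $2D+1\le3D$ integers.

There are at most $HS_\ell$ pairs of a head and a query state. So $I$ splits into at most $D+3DHS_\ell+HS_\ell+1\le6DHS_\ell$ intervals on which $Z_{\ell+1}$ is constant. Hence $R_{\ell+1}\le30D^2(H+1)^{\ell+1}R_\ell$, and

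$$n\le R_L\le(30D^2)^L(H+1)^{L(L+1)/2}.$$

This gives $\log n=O(L\log\log n+L^2)$, so $L=\Omega(\sqrt{\log n})$.

**Upper bound for flat ALiBi.** Put $B'=\lfloor2^{\sqrt{\log n}}\rfloor\le B$, and use a head with $\lambda=e^{-r}\le1/e$. Here $\iota$ denotes the true position within the segment, which the model must compute.

An ordinary token can test whether $\iota\le a$. Give the separators and SOS the score $ra$, and all other tokens the score 0. The total unnormalized weight of the first class lies in $[\lambda^{\iota-a},\lambda^{\iota-a}/(1-\lambda^2)]$. That of the second lies in $[1,1/(1-\lambda)]$. So the odds of the first class are

- at least $1-\lambda>0.63$ if $\iota\le a$;
- at most $\lambda/(1-\lambda^2)<0.43$ if $\iota>a$.

Binary search now gives every ordinary token $\min(\iota,B')$ in $O(\sqrt{\log n})$ layers. In particular, the leaders are identified.

Mask all keys except the leaders and SOS, and add $-r(B-1)$ to the score of SOS. Up to a shift common to all keys, the logits are those of BiPE-ALiBi with slope $rB$. The comparison in Lemma A.2, with $m=0$, remains valid at this slope. Fetching a maximum also works unchanged.

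Run the three-layer rounds above with $B'$ in place of $B$, using only the ordinary tokens with $\iota<B'$. They take $3\lceil\log n/\log B'\rceil=O(\sqrt{\log n})$ layers. ∎

#### A.2.5 Proof of Proposition 3.5

Let $\epsilon_\ell$ be the largest sup-norm difference between the states of the two computations after layer $\ell$. Then $\epsilon_0=0$.

The logits of the next layer differ by at most $2\Lambda^3\epsilon_\ell$. The untruncated softmax distributions therefore differ by at most $4\Lambda^3\epsilon_\ell$ in $\ell_1$, and the untruncated head outputs differ by at most $5\Lambda^4\epsilon_\ell$.

Underflow removes probability mass at most $\Lambda e^{-\tau}$, which changes an output by at most $2\Lambda^2e^{-\tau}$. After the MLP,

$$\epsilon_{\ell+1}\le5\Lambda^5\epsilon_\ell+2\Lambda^3e^{-\tau}.$$

By induction, $\epsilon_L\le(7\Lambda^5)^Le^{-\tau}$. If $\tau>L\ln(7\Lambda^5)+2\ln\Lambda$, the readout changes by less than $1/\Lambda$ and keeps its sign. ∎
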